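# Log-Concavity and Risk Diversification in Predictive Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much Kullback–Leibler risk is lost by requiring a predictive density to be log-concave. The setting is the normal means model with known future to past variance ratio $r$. The unrestricted Bayes risk is known to be an integral of quadratic risks along a path of experiments. For every finitely supported prior, we show that the same integral with its weight reversed bounds the log-concave Bayes risk. For $s$-sparse priors in dimension $n$, with $r$ fixed and $s/n\to0$, the bound is exact up to $o(s\log(n/s))$. In that regime the log-concave minimax risk over all $s$-sparse vectors is asymptotic to $(\sqrt{1/r+1/4}-1/2)\,s\log(n/s)$. Over every parameter space that is star-shaped about the origin, in every dimension, log-concavity costs at most a factor $\sqrt{1+1/r}$. This factor is best possible for each $r$.

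## 1 Introduction and main results

We work in the following model, where $r\in(0,\infty)$ is known and $X,Y\in\mathbb R^n$ are independent given $\theta$.

**Orthogonal Gaussian Predictive Model**

$$\text{Past: } X\sim N(\theta,\mathrm{Id}),\qquad \text{Future: } Y\sim N(\theta,r\,\mathrm{Id}).$$

A density estimate $\hat p(y|x)$ has risk $\rho(\theta,\hat p)=\mathbb E_\theta\log\{\phi(Y|\theta,r)/\hat p(Y|X)\}$, where $\phi(\cdot|\theta,r)$ is the true density of $Y$.

Mukherjee (2013, Chapter 4) and Mukherjee & Johnstone (2015) found that the minimax risk over $s$-sparse vectors is asymptotic to $(1+r)^{-1}s\log(n/s)$ as $s/n\to0$. For plug-in and product Gaussian estimates the constant is $r^{-1}$, which is larger by the factor $1+r^{-1}$. Their optimal estimates *diversify* the risk by placing small Gaussian bumps where an undetected signal might lie. Later optimal estimates are also mixtures, built from discrete, spike-and-slab or horseshoe priors (Mukherjee & Johnstone 2022, Zhai & Ročková 2026).

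This leaves open why the Gaussian family fails. Its tails may be too light, or a convex log-loss may itself be the obstacle. To separate the two explanations we ask:

> *How much of the gain from risk diversification is available to a log-concave forecast?*

The log-concave class contains the Gaussians with arbitrary covariance and the Bayes estimates of all log-concave priors. Its highest density prediction regions are convex. Dümbgen, Samworth & Schuhmacher (2011) developed the theory of the best log-concave approximation to a fixed distribution. Mourtada (2023) studied worst-case coding regret, without past data, where the optimal density for a convex set of means is log-concave. We know of no earlier evaluation of the minimax predictive risk of this class. The results above only place its sparse constant between $(1+r)^{-1}$ and $r^{-1}$.

### 1.1 Our contributions

We find a counterpart, for log-concave estimates, of the connecting equation between prediction and point estimation. It is an inequality in general and a first order equality under sparsity, whatever the dependence among the coordinates. From it we obtain the exact sparse minimax constant, an explicit optimal estimate, and the exact worst-case cost of log-concavity over star-shaped parameter spaces.

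### 1.2 Description of the main results

#### Notation and preliminaries

Let $\mathcal C$ be the class of measurable estimates for which $\hat p(\cdot|x)$ is a log-concave density on $\mathbb R^n$ for each $x$. No product form is assumed. Let $\mathcal P\subset\mathcal C$ be the plug-in estimates $\phi(\cdot|\hat\theta(x),r)$.

We write $R(\Theta)$ for the minimax risk over a nonempty $\Theta\subset\mathbb R^n$ and $B(\pi)$ for the Bayes risk of a prior $\pi$. A second argument, as in $R(\Theta,\mathcal C)$, restricts the class of estimates. **All priors have finite support.** By Lemma 2.2 this loses nothing for minimax purposes. Put

$$T=1+r^{-1},\qquad \Theta(n,s)=\{\theta:\|\theta\|_0\le s\}.$$

The Euclidean norm is $|\cdot|$, and $C$ is an absolute constant that may change from line to line. With $Z$ standard normal and independent of $\theta\sim\pi$, define

$$I_\pi(t)=I(\theta;\sqrt t\,\theta+Z),\qquad q_\pi(t)=\mathbb E\big|\theta-\mathbb E[\theta\mid\sqrt t\,\theta+Z]\big|^2 .$$

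The *path of experiments* of Mukherjee (2013, Section 2.4.1) observes $X$ and $Y[\alpha]\sim N(\theta,r\alpha^{-2}\mathrm{Id})$ at stage $\alpha\in(0,1]$. The total precision at that stage is $t_\alpha=1+\alpha^2/r$. Averaged over the prior, the connecting equation (Guo, Shamai & Verdú 2005, Brown, George & Xu 2008) reads

$$B(\pi)=I_\pi(T)-I_\pi(1)=\frac1r\int_0^1\alpha\,q_\pi(t_\alpha)\,d\alpha. \tag{1.1}$$

Reversing the weight gives

$$\widetilde B(\pi):=\frac1r\int_0^1(1-\alpha)\,q_\pi(t_\alpha)\,d\alpha=\int_0^1\frac{I_\pi(t_\alpha)-I_\pi(1)}{\alpha^2}\,d\alpha. \tag{1.2}$$

The second form follows from $I_\pi'=q_\pi/2$ and Fubini's theorem.

#### Results

**Theorem 1.1 (Reversed connecting equation).** *For every $n$, $r$ and finitely supported prior $\pi$:*

a. $B(\pi,\mathcal C)\le\widetilde B(\pi)$.

b. *If $\mathbb E_\pi\|\theta\|_0\le s$ with $0<s\le n$, then*
$$B(\pi,\mathcal C)\ge\widetilde B(\pi)-Cs\{r^{-1}\log(en/s)\}^{159/160}.$$

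For fixed $r$ the remainder is $o(s\log(n/s))$ as $s/n\to0$. No condition is placed on the sizes or the pattern of the non-zero coordinates.

**Corollary 1.2.** *For every $\Theta$ we have $R(\Theta,\mathcal C)\le\sup_\pi\widetilde B(\pi)$, the supremum being over finitely supported priors on $\Theta$. If $\Theta\subset\Theta(n,s)$, the two sides differ by at most the remainder in Theorem 1.1b. Also, whenever $R(\Theta,\mathcal P)<\infty$,*

$$R(\Theta,\mathcal C)\le2\sqrt{R(\Theta)\,R(\Theta,\mathcal P)}-R(\Theta). \tag{1.3}$$

For the full sparse space, set $L=\log(n/s)$, $\lambda_e=\sqrt{2L}$ and

$$\kappa_r=\sqrt{\frac1r+\frac14}-\frac12,\qquad u_r=\frac{1+\kappa_r}{1+2\kappa_r}.$$

Let $H_c$ be the function of Huber (1964), equal to $z^2/2$ for $|z|\le c$ and to $c|z|-c^2/2$ otherwise. Let $\hat p_H\in\mathcal C$ be the product over coordinates of the univariate rule

$$\hat p_1(y|x)\propto\begin{cases}\exp\{-H_{c(x)}(y/\sqrt r)\},\quad c(x)=1+\sqrt{\lambda_e^2-x^2},&|x|\le\lambda_e,\\ \phi(y|x,1+r),&|x|>\lambda_e.\end{cases}$$

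**Theorem 1.3.** *Fix $r\in(0,\infty)$. Let $s\ge1$ be an integer, bounded or not, with $s/n\to0$. Then*

$$R(\Theta(n,s),\mathcal C)\sim\kappa_r\,s\log(n/s),$$

*and $\hat p_H$ attains this risk asymptotically.*

Since $\kappa_r(1+\kappa_r)=1/r$, we have $(1+r)^{-1}<\kappa_r<r^{-1}$. At $r=1$ the unrestricted, log-concave and plug-in constants are $1/2$, $(\sqrt5-1)/2$ and $1$.

Call $\Theta$ *star-shaped* if $b\Theta\subset\Theta$ for all $b\in[0,1]$. Examples are all cones, all strong and weak $\ell_p$ balls, and all convex sets containing the origin.

**Theorem 1.4.** *For every $n$, $r$ and star-shaped $\Theta\subset\mathbb R^n$,*

$$R(\Theta,\mathcal C)\le\sqrt{1+r^{-1}}\;R(\Theta).$$

*For each $r$ there are star-shaped sets of $2$-sparse vectors, in growing dimension, along which $R(\Theta,\mathcal C)/R(\Theta)\to\sqrt{1+r^{-1}}$.*

#### Interpretation

The following picture is heuristic and is not used in the proofs. Suppose that after seeing $X$ a coordinate equals $\mu$ with small probability $e^{-c^2/2}$, where $c<\mu/\sqrt r$, and is zero otherwise. When the signal is present, a forecast with a bump at $\mu$ pays about $c^2/2$, while the zero plug-in pays $\mu^2/(2r)$. A convex log-loss must follow the null parabola out to $c$ standard deviations, and can then do no better than follow the tangent. It pays $H_c(\mu/\sqrt r)$. Theorem 1.1 extends this calculation to all sparse priors.

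### 1.3 Organization of the paper

Section 2 collects the tools and reduces the problem to one without past data. Sections 3 and 4 prove the two parts of Theorem 1.1. Theorem 1.3 is proved in Section 5, and Corollary 1.2 and Theorem 1.4 in Section 6. The minimax theorem for $\mathcal C$ is proved in the Appendix.

## 2 Proof overview

### 2.1 Standard tools

Write $h$ for differential entropy and $h_0=h(Z)$. For a law $\mu$ with finite second moment, let $M(\mu)$ be the maximum of $\mathbb E\langle U,G\rangle$ over couplings of $U\sim\mu$ with $G\sim N(0,\mathrm{Id})$.

**F1.** Let $\theta\sim\nu$ have finite support, and put $A=\mathrm{diag}(a_i)$, $U=A\theta+Z$ and $\Gamma=\mathrm{Cov}(\theta|U)$. The map $u\mapsto\mathbb E[\theta|U=u]$ has Jacobian $\Gamma A$, and $\partial I(\theta;U)/\partial a_i=a_i\mathbb E\Gamma_{ii}$ (Palomar & Verdú 2006). For $A=\sqrt t\,\mathrm{Id}$ we have $I_\nu'(t)=q_\nu(t)/2$ and $q_\nu'(t)=-\mathbb E\operatorname{tr}\Gamma^2$ (Guo et al. 2005, Payaró & Palomar 2009). In particular $I_\nu$ is increasing and concave.

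**F2.** If $\mu$ has finite second moment and finite entropy, then $h(\mu)-h_0\le M(\mu)-n$. This is the inequality $W_2^2(\mu,N(0,\mathrm{Id}))\le2\,\mathrm{KL}(\mu\|N(0,\mathrm{Id}))$ of Talagrand (1996) with both sides expanded.

**F3.** If $U\sim\mu$ has a positive density and finite second moment, there is a finite convex $\psi$ for which $G=\nabla\psi(U)$ is standard normal and attains $M(\mu)$. With $\psi^*$ its convex conjugate, $M(\mu)=\mathbb E\psi(U)+\mathbb E\psi^*(G)$, and both terms are finite (Villani 2003, Theorems 2.9 and 2.12).

**F4.** If $F$ is Lipschitz and continuously differentiable, and $Z'$ is an independent copy of $Z$, then $\mathbb E|F(Z)-F(Z')|\le\sqrt{\pi/2}\;\mathbb E|\nabla F(Z)|$. This follows by differentiating $F(Z\sin t+Z'\cos t)$ on $[0,\pi/2]$ (Pisier 1986).

### 2.2 Conditioning on the past

For a finitely supported law $\nu$ and $\theta\sim\nu$, define

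$$\Delta(\nu)=\inf\Big\{\mathbb EV(\theta+Z)-h_0:\ V\text{ convex},\ \int e^{-V}=1\Big\},$$

$$\Lambda(\nu)=\int_0^1(1-a)\,q_\nu(a^2)\,da=\int_1^\infty I_\nu(\sigma^{-2})\,d\sigma.$$

The two forms of $\Lambda$ agree as in (1.2). The quantity $\Delta(\nu)\ge0$ is the least average divergence from $N(\theta,\mathrm{Id})$ to a log-concave density. Only finite $V$ matter, because a convex function that is finite almost everywhere is finite everywhere.

**Lemma 2.1.** *Let $\hat\theta(x)$ be any point estimate, and let $\nu_x$ be the posterior law of $(\theta-\hat\theta(x))/\sqrt r$ given $X=x$. Then $B(\pi,\mathcal C)=\mathbb E\Delta(\nu_X)$ and $\widetilde B(\pi)=\mathbb E\Lambda(\nu_X)$.*

*Proof.* Divergence and log-concavity are preserved by the map $y\mapsto(y-\hat\theta(x))/\sqrt r$. So $\Delta(\nu_x)$ is the least posterior expected loss of a log-concave density.

To approach it measurably, choose countably many log-concave densities whose loss vectors, indexed by the support of $\pi$, are dense among all finite such loss vectors. For each $x$, take the first one whose posterior expected loss is within $\varepsilon$ of the infimum.

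The second identity follows from $\mathbb E\,q_{\nu_X}(a^2)=q_\pi(t_a)/r$. □

### 2.3 Bayes–Minimax method

The class $\mathcal C$ is not closed under mixing. It is closed under normalized geometric means, and this is enough for a minimax theorem.

**Lemma 2.2.** *For every $\Theta$, $R(\Theta,\mathcal C)=\sup_\pi B(\pi,\mathcal C)$, the supremum being over finitely supported priors on $\Theta$.*

The proof is in the Appendix. Our main task is therefore to compare $\Delta$ with $\Lambda$.

## 3 Upper bound on the log-concave Bayes risk

Let $\mu_\sigma$ be the law of $\theta+\sigma Z$ with $\theta\sim\nu$. Our forecast is proportional to $e^{-\psi}$, where $\psi$ is the potential of F3 for $\mu_1$. Its normalizing constant is controlled by the dual form of F2 (compare Bobkov & Götze 1999).

**Lemma 3.1.** $\Delta(\nu)\le M(\mu_1)-n$.

*Proof.* Let $f$ be the density proportional to $e^{-\psi}$ on a ball $D$. By F2 and the inequality $\langle u,g\rangle\le\psi(u)+\psi^*(g)$,

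$$\log\int_De^{-\psi}=h(f)-\int\psi f\le h_0-n+M(f)-\int\psi f\le h_0-n+\mathbb E\psi^*(G).$$

Let $D$ increase to $\mathbb R^n$ and take $V=\psi+\log\int e^{-\psi}$. Then F3 gives $\mathbb EV(\theta+Z)-h_0\le M(\mu_1)-n$. □

Comparisons of Gaussian width and maximal correlation with integrated quadratic risk appear in Zadik (2026) and Khribch & Chérief-Abdellatif (2026). The next lemma is of that kind. We include a proof of the version we need and claim no novelty for it.

**Lemma 3.2.** $M(\mu_1)-n\le\Lambda(\nu)$.

*Proof.* Fix $\sigma\ge1$, and let $G$ be the function of $\theta+\sigma Z$ that attains $M(\mu_\sigma)$. Conditionally on $\theta$, couple $G$ optimally with a standard normal $Z'$. Then $Z'$ is independent of $\theta$, and $\mathbb E\langle Z',G\rangle\ge\mathbb E\langle Z,G\rangle$. Applying F2 given $\theta$, and then data processing,

$$\mathbb E\langle Z',G\rangle\ge n+h(G|\theta)-h_0=n-I(\theta;G)\ge n-I_\nu(\sigma^{-2}).$$

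For $\tau>\sigma$ we have $\theta+\tau Z'\sim\mu_\tau$. Hence

$$M(\mu_\tau)\ge\mathbb E\langle\theta+\tau Z',G\rangle\ge M(\mu_\sigma)+(\tau-\sigma)\{n-I_\nu(\sigma^{-2})\}.$$

Summing over increasingly fine partitions of $[1,\tau]$ gives

$$M(\mu_1)-n\le M(\mu_\tau)-n\tau+\int_1^\tau I_\nu(\sigma^{-2})\,d\sigma.$$

Finally, $M(\mu_\tau)-n\tau\le\{n(\mathbb E|\theta|^2+n\tau^2)\}^{1/2}-n\tau\to0$ as $\tau\to\infty$. □

Lemmas 2.1, 3.1 and 3.2 prove **Theorem 1.1a**.

## 4 The matching lower bound under sparsity

**Proposition 4.1.** *Let $\theta\sim\nu$ have finite support, with $\omega=\mathbb E|\theta|^2$ and $s_0=\mathbb E\|\theta\|_0$. Then*

$$\Delta(\nu)\ge\Lambda(\nu)-Cs_0^{1/160}\omega^{159/160}.$$

Since $\Lambda\le\omega/2$ and $\Delta\ge0$, we may assume that $\omega>0$ and $\eta:=s_0/\omega<1$.

The plan is as follows. As the amplitude $a$ in $a\theta+Z$ grows, each coordinate is discovered abruptly, at an amplitude that is nearly a function of $\theta$. These amplitudes can be revealed at little cost in information. We then attenuate each coordinate to just below its own discovery amplitude and apply Jensen's inequality.

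Abrupt recovery is known for particular sparse models (Reeves, Xu & Zadik 2019), and in layered form for planted subgraphs (Lee, Pernice, Rajaraman & Zadik 2025). We need it for arbitrary sparse priors. Our use of cheap side information is in the spirit of Montanari (2008).

### 4.1 Discovery amplitudes

Write $\hat\theta_a$ and $\Gamma_a$ for the posterior mean and covariance given $a\theta+Z$.

**Lemma 4.2.** *There are vectors $\xi_a$, measurable functions of $(a,\theta)$ alone, such that $\xi_{a,i}\in\{0,\theta_i\}$ and*

$$\int_0^1\mathbb E|\hat\theta_a-\xi_a|^2\,da\le C\eta^{1/8}\omega.$$

*Proof.* Put $k(a)=\mathbb E\operatorname{tr}\Gamma_a^2$. By F1, $\int_0^1a\,k(a)\,da\le\omega/2$.

We first show that $\hat\theta_{a,i}$ is close to $\{0,\theta_i\}$. Let $d_i(u)=\min(|u|,|u-\theta_i|)$ and $P(a)=\sum_i\mathbb E\,d_i(\hat\theta_{a,i})^2$. Use $d_i(u)^2\le|u||u-\theta_i|$, condition on the observation, and apply the inequalities of Hölder and Jensen:

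$$P(a)\le\sum_i\mathbb E\,|\hat\theta_{a,i}|\,(\Gamma_a)_{ii}^{1/2}\le\Big(\sum_i\mathbb E|\theta_i|^{4/3}\Big)^{3/4}k(a)^{1/4}\le s_0^{1/4}\omega^{1/2}k(a)^{1/4}.$$

Also $\int_0^1k^{1/4}\le(\int_0^1ak)^{1/4}(\int_0^1a^{-1/3})^{3/4}\le C\omega^{1/4}$. Hence $\int_0^1P\le C\eta^{1/4}\omega$.

Next we show that the noise rarely decides between $0$ and $\theta_i$. Fix $\theta$, regard $f=\hat\theta_{a,i}$ as a function of $Z$, and put $\Psi(u)=\int_0^ud_i$. The set $\{d_i\le t\}$ has length at most $4t$, so

$$|\Psi(u)-\Psi(u')|\ge\int_0^\infty(|u-u'|-4t)_+\,dt=(u-u')^2/8.$$

Applying F4 to $\Psi\circ f$ gives

$$\operatorname{Var}(f|\theta)\le4\,\mathbb E\big[|\Psi(f(Z))-\Psi(f(Z'))|\,\big|\,\theta\big]\le6\,\mathbb E\big[d_i(f)|\nabla f|\,\big|\,\theta\big].$$

Here $\nabla f$ is the $i$th row of $a\Gamma_a$. By Cauchy–Schwarz,

$$\int_0^1\sum_i\mathbb E\operatorname{Var}(\hat\theta_{a,i}|\theta)\,da\le6\Big(\int_0^1P\Big)^{1/2}\Big(\int_0^1a^2k\Big)^{1/2}\le C\eta^{1/8}\omega.$$

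Let $\xi_{a,i}$ be the point of $\{0,\theta_i\}$ nearest to $\mathbb E[f|\theta]$, with ties sent to $0$. As $d_i$ is $1$-Lipschitz,

$$\mathbb E[(f-\xi_{a,i})^2|\theta]=\operatorname{Var}(f|\theta)+d_i(\mathbb E[f|\theta])^2\le3\operatorname{Var}(f|\theta)+2\,\mathbb E[d_i(f)^2|\theta].$$

Take expectations, sum over $i$ and integrate over $a$. □

**Lemma 4.3.** *There is a finitely valued random vector $S\in(0,1]^n$, with $(\theta,S)$ independent of $Z$, such that for $\Pi_a=\mathrm{diag}(\mathbb 1\{S_i>a\})$,*

$$I(\theta;S)+\int_0^1\mathbb E|\hat\theta_a-(\mathrm{Id}-\Pi_a)\theta|^2\,da\le C\eta^{1/32}\omega.$$

*Proof.* For $\theta_i\ne0$ let $W_i=\{a\in[0,1]:\xi_{a,i}=0\}$, and let $\tau_i$ be its Lebesgue measure. The sets $[0,\tau_i]\setminus W_i$ and $W_i\setminus[0,\tau_i]$ have the same measure $\delta_i$, and the first lies to the left of the second. Summing over the non-zero coordinates,

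$$\sum_i\theta_i^2\delta_i^2\le\iint_{a<b}\sum_i\theta_i^2\,\mathbb 1\{a\notin W_i,\,b\in W_i\}\,da\,db=\iint_{a<b}\langle\xi_a,\theta-\xi_b\rangle\,da\,db.$$

For a fixed pair $a<b$, generate the observation at amplitude $a$ from the one at $b$ by scaling and adding noise. This does not change the joint law of either one with $\theta$, and it makes $\mathbb E\langle\hat\theta_a,\theta-\hat\theta_b\rangle=0$. Therefore

$$\mathbb E\langle\xi_a,\theta-\xi_b\rangle=\mathbb E\langle\xi_a-\hat\theta_a,\theta-\xi_b\rangle+\mathbb E\langle\hat\theta_a,\hat\theta_b-\xi_b\rangle.$$

Both $\theta-\xi_b$ and $\hat\theta_a$ have second moment at most $\omega$. Lemma 4.2 and Cauchy–Schwarz give $\mathbb E\sum_i\theta_i^2\delta_i^2\le C\eta^{1/16}\omega$, and then $\mathbb E\sum_i\theta_i^2\delta_i\le C\eta^{1/32}\omega$.

Let $K=\lceil1/\eta\rceil$. If $\theta_i\neq0$, let $S_i$ be the least point of the grid $\{1/K,\dots,1\}$ that is at least $\tau_i$. If $\theta_i=0$, draw $S_i$ independently and uniformly from the grid. Comparing the law of $S$ given $\theta$ with the uniform law on the product grid gives

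$$I(\theta;S)\le s_0\log K\le C\eta^{1/2}\omega.$$

Also $\int_0^1|\xi_a-(\mathrm{Id}-\Pi_a)\theta|^2da\le\sum_i\theta_i^2(2\delta_i+\eta)$. Combining this with Lemma 4.2 completes the proof. □

### 4.2 The entropy of a conditional mean

Convexity of the log-loss enters only through the next lemma. Computing the entropy of a conditional mean from its Jacobian is an idea found in Atalik, Köse & Gastpar (2021).

**Lemma 4.4.** *Let $\nu$ be any finitely supported law, and let $A$ be a fixed diagonal matrix with diagonal entries in $(0,1)$. Put $U=A\theta+Z$ and $\Gamma=\mathrm{Cov}(\theta|U)$. Then*

$$\Delta(\nu)\ge I(\theta;U)+\mathbb E\log\det\{\mathrm{Id}+A(\mathrm{Id}-A)\Gamma\}.$$

*Proof.* Let $J(u)=\mathbb E[\theta+Z|U=u]=u+(\mathrm{Id}-A)\mathbb E[\theta|U=u]$. Its Jacobian is $\mathrm{Id}+(\mathrm{Id}-A)\Gamma A$, whose determinant is the one in the statement. This determinant is bounded and at least $1$.

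The map $A(\mathrm{Id}-A)^{-1}J$ has the symmetric positive definite Jacobian $A(\mathrm{Id}-A)^{-1}+A\Gamma A$, so $J$ is injective. For convex $V$ with $\int e^{-V}=1$, Jensen's inequality, non-negativity of divergence and a change of variables give

$$\mathbb EV(\theta+Z)\ge\mathbb EV(J(U))\ge h(J(U))=h(U)+\mathbb E\log\det\nabla J(U).$$

Finally, $h(U)=h_0+I(\theta;U)$. □

### 4.3 Proof of Proposition 4.1

Take $S$ from Lemma 4.3, put $A=\mathrm{diag}(S_i)$, and define

$$g(t)=\frac t2\,\mathbb E|A\theta|^2-I(\theta;\sqrt t\,A\theta+Z\mid S).$$

**Step 1: $g(1)$ is small.** Let $A_a=\mathrm{diag}(\min(a,S_i))$ and $F(a)=I(\theta;A_a\theta+Z|S)$. Put $\tilde\theta_a=\mathbb E[\theta\,|\,a\theta+Z,S]$. Given $S$, the observation $A_a\theta+Z$ can be simulated from $a\theta+Z$. So F1 gives, off the finite grid,

$$F'(a)=a\,\mathbb E\big|\Pi_a(\theta-\mathbb E[\theta|A_a\theta+Z,S])\big|^2\ge a\,\mathbb E|\Pi_a\theta|^2-a\,\mathbb E|\Pi_a\tilde\theta_a|^2.$$

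Since $F(0)=0$ and $\int_0^1a|\Pi_a\theta|^2da=|A\theta|^2/2$,

$$g(1)\le\int_0^1a\,\mathbb E|\Pi_a\tilde\theta_a|^2da\le2\int_0^1a\,\mathbb E|\tilde\theta_a-\hat\theta_a|^2da+2\int_0^1\mathbb E|\hat\theta_a-(\mathrm{Id}-\Pi_a)\theta|^2da.$$

By F1 the first integral on the right equals

$$I(\theta;\theta+Z)-I(\theta;\theta+Z|S)=I(S;\theta+Z)\le I(\theta;S).$$

Lemma 4.3 now gives $g(1)\le\delta^5\omega$ with $\delta=C\eta^{1/160}$. We may assume $\delta<1/2$, since otherwise $\Lambda\le\delta\omega$.

**Step 2: apply Lemma 4.4.** Let $\check\theta$ and $\Gamma$ be the posterior mean and covariance of $\theta$ given $S$ and $\sqrt t\,A\theta+Z$. By F1, applied to $A\theta$ given $S$,

$$g'(t)=\tfrac12\mathbb E|A\check\theta|^2,\qquad g''(t)=\tfrac12\mathbb E\sum_{i,j}S_i^2S_j^2\Gamma_{ij}^2.$$

Thus $g$ is increasing and convex with $g(0)=0$, so $g'(1-\delta)\le\delta^4\omega$. By the mean value theorem there is $t\in(1-2\delta,1-\delta)$ with

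$$g(t)\le\delta^5\omega,\qquad g'(t)\le\delta^4\omega,\qquad g''(t)\le\delta^3\omega.$$

Fix this $t$. Put $A_*=\sqrt t\,A$ and $D=A_*(\mathrm{Id}-A_*)$, and let $D'$ be the entrywise minimum of $D$ and $A^2/\delta$. Since $D_{ii}\le S_i$, the entries of $D$ and $D'$ differ only where $S_i<\delta$. Hence $0\le D-D'\le\delta\,\mathrm{Id}$.

The determinant $\det(\mathrm{Id}+D\Gamma)=\det(\mathrm{Id}+\Gamma^{1/2}D\Gamma^{1/2})$ is increasing in $D$. Using also $\log(1+x)\ge x-x^2/2$ for $x\ge0$,

$$\begin{aligned}\mathbb E\log\det(\mathrm{Id}+D\Gamma)&\ge\mathbb E\langle\theta,D'\theta\rangle-\mathbb E\langle\check\theta,D'\check\theta\rangle-\tfrac12\mathbb E\sum_{i,j}D'_{ii}D'_{jj}\Gamma_{ij}^2\\&\ge\mathbb E\langle\theta,D\theta\rangle-\delta\omega-2g'(t)/\delta-g''(t)/\delta^2\\&\ge\mathbb E\langle\theta,D\theta\rangle-4\delta\omega.\end{aligned}$$

Allowing $V$ to depend on $S$ can only lower the infimum that defines $\Delta$. So we may apply Lemma 4.4 given $S$, with the matrix $A_*$. The information term is $\frac12\mathbb E|A_*\theta|^2-g(t)$, and we obtain

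$$\Delta(\nu)\ge\mathbb E\langle\theta,(A_*-A_*^2/2)\theta\rangle-5\delta\omega\ge\mathbb E\langle\theta,(A-A^2/2)\theta\rangle-7\delta\omega. \tag{4.1}$$

The last step uses $1-\sqrt t\le2\delta$ and the fact that $x-x^2/2$ is $1$-Lipschitz on $[0,1]$.

**Step 3: identify the main term.** We have $\langle\theta,(A-A^2/2)\theta\rangle=\int_0^1(1-a)|\Pi_a\theta|^2da$. On the other hand,

$$q_\nu(a^2)=\mathbb E\langle\theta,\theta-\hat\theta_a\rangle=\mathbb E|\Pi_a\theta|^2-\mathbb E\langle\theta,\hat\theta_a-(\mathrm{Id}-\Pi_a)\theta\rangle.$$

By Lemma 4.3 and Cauchy–Schwarz, the main term in (4.1) is within $C\eta^{1/64}\omega$ of $\Lambda(\nu)$. □

### 4.4 Proof of Theorem 1.1b

In Lemma 2.1 let $\hat\theta$ be soft thresholding at $\lambda=\{2\log(en/s)\}^{1/2}$. At a zero coordinate, both its quadratic risk and its probability of being non-zero are at most $e^{-\lambda^2/2}\le s/n$. At any coordinate its quadratic risk is at most $1+\lambda^2$ (Donoho & Johnstone 1994). Hence

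$$\mathbb E\|\theta-\hat\theta(X)\|_0\le2s,\qquad\mathbb E|\theta-\hat\theta(X)|^2\le4s\log(en/s).$$

Apply Proposition 4.1 to each $\nu_x$, and average the remainder over $X$ by Hölder's inequality. □

## 5 Minimax risk under exact sparsity

For $u\in[0,1]$ put

$$\chi(u)=2\sqrt{u(1-u)/r}-(1-u).$$

This is the quadratic form of the matrix $\begin{pmatrix}0&r^{-1/2}\\r^{-1/2}&-1\end{pmatrix}$ at the unit vector $(\sqrt u,\sqrt{1-u})$. The top eigenvalue is $\kappa_r$, and its eigenvector corresponds to $u=u_r$. So $\max\chi=\chi(u_r)=\kappa_r$. Also $r(1-u_r)/u_r=(1+\kappa_r)^{-2}<1$, which means $u_r>r/(1+r)$.

### 5.1 A least favorable prior

We use a standard estimate for a single spike.

**Lemma 5.1.** *If $\theta$ is uniform on $\{ae_1,\dots,ae_m\}$, where the $e_j$ are coordinate vectors and $a\ge0$, then*

$$0\le\min(a^2/2,\log m)-I(\theta;\theta+Z)\le a+\log2.$$

*Proof.* With $U=ae_1+Z$, symmetry gives

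$$I(\theta;\theta+Z)=\frac{a^2}2-\mathbb E\log\Big(\frac1m\sum_je^{aU_j-a^2/2}\Big).$$

The subtracted term is a divergence, so it is non-negative. The information is also at most $\log m$. This proves the left inequality. By Jensen's inequality over $Z_2,\dots,Z_m$, the subtracted term is at most

$$\mathbb E\log\big(1+e^{aZ_1+a^2/2-\log m}\big)\le\log2+a+(a^2/2-\log m)_+.\qquad\square$$

Take the independent blocks prior, as in Mukherjee & Johnstone (2015), but with a larger spike. In each of $s$ disjoint blocks of $\lfloor n/s\rfloor$ coordinates, independently set one uniformly chosen coordinate to $\sqrt{2uL}$. All other coordinates are zero, and $u\in(r/(1+r),1)$ is fixed.

By Lemma 5.1, $I_\pi(t)/(sL)\to\min(ut,1)$. Since $q_\pi\le2usL$, the last integrand in (1.2) is at most $usL/r$. Dominated convergence gives

$$\frac{\widetilde B(\pi)}{sL}\to\int_0^1\min\Big(\frac ur,\frac{1-u}{\alpha^2}\Big)d\alpha=\chi(u). \tag{5.1}$$

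With $u=u_r$, Theorem 1.1b yields $R(\Theta(n,s),\mathcal C)\ge(\kappa_r+o(1))sL$.

### 5.2 Minimax upper bound

Implied constants here depend only on $r$. For $c\ge1$ let $f_c$ be the density proportional to $\exp\{-H_c(y/\sqrt r)\}$. We have $\int e^{-H_c}\le\sqrt{2\pi}+2e^{-c^2/2}$. Since $H_c'$ is $1$-Lipschitz, $\mathbb EH_c(z+Z)\le H_c(z)+1/2$. Together these give

$$\mathrm{KL}(N(\theta,r)\,\|\,f_c)\le H_c(\theta/\sqrt r)+e^{-c^2/2}. \tag{5.2}$$

*Risk at the origin.* We have $c(x)^2\ge\lambda_e^2-x^2$. By (5.2), the region $|x|\le\lambda_e$ contributes at most $\lambda_ee^{-\lambda_e^2/2}$. Above the threshold the loss is $\frac12\log T+(x^2-1)/\{2(1+r)\}$, which contributes $O(\lambda_ee^{-\lambda_e^2/2})$. Thus $n\rho(0,\hat p_1)=O(s\lambda_e)$.

*Risk at any point.* Losses are non-negative, so the region above the threshold contributes at most the whole risk of $\phi(\cdot|x,1+r)$, which is $\frac12\log T$. Below the threshold write $x^2=u\lambda_e^2$ and $c=c(x)$. The function $H_c(z)$ is $c$-Lipschitz in $z$ and $|z|$-Lipschitz in $c$, so

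$$H_c(\theta/\sqrt r)\le H_{c-1}(x/\sqrt r)+\{\lambda_e+(1+\lambda_e)|x-\theta|\}/\sqrt r.$$

If $u\le r/(1+r)$, the first term on the right is $uL/r\le L/(1+r)$. Otherwise it is $\chi(u)L$. In both cases it is at most $\kappa_rL$. By (5.2), $\sup_\theta\rho(\theta,\hat p_1)\le\kappa_rL+O(\lambda_e)$.

Adding over coordinates,

$$\sup_{\theta\in\Theta(n,s)}\rho(\theta,\hat p_H)\le\kappa_r\,sL+O(s\sqrt L).$$

With Section 5.1 this proves **Theorem 1.3**. □

## 6 Sub-optimality of $\mathcal C$ over general parameter spaces

**Proof of Corollary 1.2.** The first two claims follow from Theorem 1.1 and Lemma 2.2.

For a prior on $\Theta$, the plug-in Bayes risk is $q_\pi(1)/(2r)\le R(\Theta,\mathcal P)$. Since $I_\pi$ is increasing and concave, (1.1) gives

$$I_\pi(t_\alpha)-I_\pi(1)\le\min\{\alpha^2R(\Theta,\mathcal P),\,R(\Theta)\}.$$

Insert this in (1.2) and integrate, using $R(\Theta)\le R(\Theta,\mathcal P)$, to get (1.3). □

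### 6.1 The inequality in Theorem 1.4

Let $\pi$ be a prior on the star-shaped set $\Theta$. For $b\in[0,1]$, the law $\pi_b$ of $b\theta$ is again a prior on $\Theta$. Taking $b^2=t/T$ in (1.1),

$$I_\pi(t)-I_\pi(t/T)=B(\pi_b)\le R(\Theta),\qquad0\le t\le T. \tag{6.1}$$

By concavity, $I_\pi(t)-I_\pi(1)\le I_\pi'(1)(t-1)$ for all $t\ge0$.

Split the last integral in (1.2) at $\alpha_0=1/(1+\sqrt T)$. Below $\alpha_0$, use the tangent bound at $t_\alpha$. Above $\alpha_0$, use (6.1) at $t_\alpha$ and then the tangent bound at $t_\alpha/T$. Since $1-t_\alpha/T=(1-\alpha^2)/(rT)$,

$$\begin{aligned}\widetilde B(\pi)&\le R(\Theta)\int_{\alpha_0}^1\frac{d\alpha}{\alpha^2}+\frac{I_\pi'(1)}r\Big\{\alpha_0-\frac1T\int_{\alpha_0}^1\frac{1-\alpha^2}{\alpha^2}\,d\alpha\Big\}\\&=\frac{1-\alpha_0}{\alpha_0}R(\Theta)+\frac{I_\pi'(1)}r\Big\{\alpha_0-\frac{(1-\alpha_0)^2}{T\alpha_0}\Big\}.\end{aligned}$$

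As $1-\alpha_0=\sqrt T\alpha_0$, the term in braces vanishes and $\widetilde B(\pi)\le\sqrt T\,R(\Theta)$. Corollary 1.2 completes the proof. □

### 6.2 Sharpness

Put $t_0=t_{\alpha_0}=2\sqrt T/(1+\sqrt T)$. In this subsection $L=\log m$, with $m\to\infty$. Take two blocks of coordinates, of lengths $m$ and $\lceil m^{1+r}\rceil$. Let $\pi$ place one spike of height $\sqrt{2L/t_0}$ in the first block and one of height $\sqrt{2rL/t_0}$ in the second, at independent uniform positions. Define

$$\Theta_m=\{b\theta:\ b\in[0,1],\ \theta\in\operatorname{supp}\pi\}.$$

By Lemma 5.1, uniformly in $t\in[0,T]$,

$$I_\pi(t)/L\to\iota(t):=\{\min(t,t_0)+rt\}/t_0.$$

*The log-concave risk.* As in (5.1),

$$\frac{\widetilde B(\pi)}L\to\int_0^1\frac{\iota(t_\alpha)-\iota(1)}{\alpha^2}\,d\alpha=\frac1{t_0}\Big(\frac{2\alpha_0-\alpha_0^2}r+1\Big)=\sqrt T.$$

Theorem 1.1b with $s=2$ gives $R(\Theta_m,\mathcal C)\ge(\sqrt T+o(1))L$.

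*The unrestricted risk.* For $t\le T$ we have $\iota(t)-\iota(t/T)=\min(t/t_0,1)$. Hence $B(\pi_b)\le L+o(L)$ uniformly in $b$. By permutation symmetry, the Bayes estimate $\hat p_b$ of $\pi_b$ has risk $B(\pi_b)$ at every point of the support of $\pi_b$.

To pass between values of $b$, put $\ell_t(z)=\log\int e^{\langle\xi,z\rangle-t|\xi|^2/2}\,d\pi_b(\xi)$. Bayes' formula gives

$$\rho(\theta,\hat p_b)=\frac{|\theta|^2}{2r}-\mathbb E_\theta\,\ell_T(X+Y/r)+\mathbb E_\theta\,\ell_1(X).$$

All points of $\Theta_m$ have norm at most $d=\{2(1+r)L/t_0\}^{1/2}$, and each $\ell_t$ is $d$-Lipschitz. So this risk is $2Td$-Lipschitz on $\Theta_m$.

Average the densities $\hat p_b$ over $b\in\{1/K,\dots,1\}$ with $K=\lceil L\rceil$. The maximum risk of the average on $\Theta_m$ is at most

$$L+o(L)+2Td^2/K+\log K=L+o(L).$$

Thus $\liminf R(\Theta_m,\mathcal C)/R(\Theta_m)\ge\sqrt T$. With Section 6.1 this proves **Theorem 1.4**. □

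## 7 Discussions

Table 1 lists the ratios of restricted to unrestricted minimax risk. Both explanations proposed in the introduction play a part. Relaxing the Gaussian tails reduces the inefficiency from order $r^{-1}$ to order $r^{-1/2}$ for small $r$. The rest can be removed only by giving up log-concavity.

| Class and parameter space | Coefficient | $r=5$ | $r=1$ | $r=0.1$ | $r=0.01$ |
|---|---|---|---|---|---|
| $\mathcal P$ on $\Theta(n,s)$ | $1+r^{-1}$ | 1.20 | 2.00 | 11.00 | 101.00 |
| $\mathcal C$ on $\Theta(n,s)$ | $(1+r)\kappa_r$ | 1.02 | 1.24 | 2.97 | 9.61 |
| $\mathcal C$, worst star-shaped space | $\sqrt{1+r^{-1}}$ | 1.10 | 1.41 | 3.32 | 10.05 |

*Table 1: Sub-optimality coefficients. The first two rows are limits as $s/n\to0$, and the first is due to Mukherjee (2013).*

Star-shapedness cannot be dropped from Theorem 1.4. Take $\Theta=\{\sqrt{2uL}\,e_j:j\le n\}$ with $L=\log n$ and $r/(1+r)<u<1$. Symmetry and Lemma 5.1 give $R(\Theta)\sim(1-u)L$. By (5.1) and Theorem 1.1b, $R(\Theta,\mathcal C)\ge(\chi(u)+o(1))L$. The ratio $\chi(u)/(1-u)$ is unbounded as $u\uparrow1$. The zero estimate shows that $R(\Theta,\mathcal P)\le uL/r$, so these sets also attain (1.3) asymptotically.

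We have not tried to optimize the exponent $159/160$, and we do not determine the best constant in Theorem 1.4 when $\Theta$ is required to be convex.

## Appendix: Minimax theorem

**Proof of Lemma 2.2.** Let $\beta=\sup_\pi B(\pi,\mathcal C)$. Clearly $R(\Theta,\mathcal C)\ge\beta$, so assume $\beta<\infty$.

*Finite sets.* Let $F\subset\Theta$ be finite. A weighted geometric mean of log-concave densities is log-concave, and its integral is at most $1$ by Hölder's inequality. After normalization, its risk is at most the corresponding weighted mean of the risks. So the set of vectors in $\mathbb R^F$ that dominate the risk vector of some member of $\mathcal C$ is convex and nonempty.

Suppose this set misses $(-\infty,\beta+\varepsilon)^F$. A separating hyperplane gives a prior $\pi$ on $F$ under which every member of $\mathcal C$ with finite risks on $F$ has average risk at least $\beta+\varepsilon$. Mix $\pi$ with the uniform prior on $F$, giving the latter a small weight $\gamma$. The new prior has Bayes risk over $\mathcal C$ at least $(1-\gamma)(\beta+\varepsilon)>\beta$, a contradiction. Hence $R(F,\mathcal C)\le\beta$.

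*General sets.* Let the finite sets $F_k\ni\theta_0$ increase to a dense subset of $\Theta$. Choose $\hat p_k\in\mathcal C$ with risk at most $\beta+1/k$ on $F_k$. Under $\theta_0$, the variables $\log\{\phi(Y|\theta_0,r)/\hat p_k(Y|X)\}$ have mean at most $\beta+1$, and their negative parts have mean at most $1$.

An $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost surely to a finite limit (Komlós 1967). So, along a subsequence, the running geometric means $f_k$ of these densities converge for almost every $(x,y)$ to a finite positive limit $f$. Finite convex functions that converge on a dense set converge everywhere to a finite convex function (Rockafellar 1970, Theorem 10.8). Thus $f(\cdot|x)$ is log-concave for almost every $x$, and $0<\int f(y|x)\,dy\le1$ by Fatou's lemma.

Fix $\theta\in\bigcup_kF_k$ and put $p=\phi(\cdot|\theta,r)$. Discarding finitely many $\hat p_k$ does not change $f$, so we may assume that $\theta$ lies in every $F_k$. The integrand $p\log(p/f_k)-p+f_k$ is non-negative, and $\int f_k\,dy\le1$. Fatou's lemma gives

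$$\mathbb E_\theta\int\{p\log(p/f)-p+f\}\,dy\le\beta.$$

Since $\log z\le z-1$, the normalized version $\hat p$ of $f$ has $\rho(\theta,\hat p)\le\beta$. Define $\hat p$ to be a fixed Gaussian on the exceptional null set of $x$. Fatou's lemma, with the same form of integrand, shows that $\rho(\cdot,\hat p)$ is lower semicontinuous. The bound therefore holds on all of $\Theta$. □
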